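# Low-rank quadratic correlation: conditional optimality of the linear Goldreich–Levin exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a bounded function has correlation $\varepsilon$ with a quadratic phase of polar rank at most $r$, the linear Goldreich–Levin algorithm finds a character with correlation about $2^{-r/2}\varepsilon$. Enumeration removes the exponential loss, at the cost of a factor $\varepsilon^{-O(r)}$ in the running time. We give randomized reductions with gap $2^{(1/2-\gamma)r}$, for every fixed $\gamma>0$, whose NO instances defeat quadratics of every rank. If detecting a planted clique in an $N$-vertex graph takes time $N^{\Omega(\log N)}$, then for every large fixed $r$, lowering the loss to $2^{(1/2-\gamma)r}$ already costs $\varepsilon^{-\Omega(r)}$. If 3-SAT with $M$ clauses takes randomized time $2^{M^{1-o(1)}}$, it costs $\varepsilon^{-r^{1-o(1)}}$ for algorithms whose remaining dependence on the rank is $2^{\operatorname{poly}(r)}$. The proof combines a rigidity theorem for affine maps, derived from the polynomial Freiman–Ruzsa theorem, with a lift that passes from affine maps to quadratic phases.

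## 1 The rank-capped objective and the reduction

For a polynomial $q:\mathbb F_2^n\to\mathbb F_2$ of degree at most two, let $\rho(q)$ be the rank of its polar form $q(x+y)+q(x)+q(y)+q(0)$. Put $\chi_q=(-1)^q$ and $\langle f,g\rangle=\mathbb E_xf(x)g(x)$. For $h:\mathbb F_2^n\to[-1,1]$ we study Schubr's objectives [1],
$$\operatorname{OPT}_{=r}(h)=\max_{\rho(q)=r}|\langle h,\chi_q\rangle|,\qquad \operatorname{OPT}_{\le r}(h)=\max_{\rho(q)\le r}|\langle h,\chi_q\rangle|.$$

An algorithm receives $r$, $\varepsilon$ and query access to $h$, with the promise $\operatorname{OPT}_{\le r}(h)\ge\varepsilon$. It has *ratio* $R$ if, with probability at least $2/3$, it returns a quadratic $q$ with $|\langle h,\chi_q\rangle|\ge\varepsilon/R$. The output may have any rank.

Section 2 records two elementary algorithms. One has ratio $2^{r/2+1}$ and runs in time $\operatorname{poly}(n,2^r/\varepsilon)$. The other has ratio $2$ and runs in time $2^{O(r^2)}\operatorname{poly}(n)\varepsilon^{-O(r)}$. The following reductions limit what can lie between them.

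**Theorem 1.1 (Gap with optimal exponent).** *Fix $0<\gamma<1/2$. There is $C=C(\gamma)$ such that, for every even $r\ge C$, each problem below has a randomized reduction that produces the table of a function $h:\mathbb F_2^n\to[-1,1]$ and a number $\alpha\ge2^{-n}$. The running time is $2^{O(n)}$ times a polynomial in the input length. A YES instance always gives*
$$\operatorname{OPT}_{=r}(h)\ge2^{r/2}\alpha .$$
*With probability at least $0.99$, a NO instance gives*
$$|\langle h,\chi_q\rangle|\le2^{\gamma r}\alpha\quad\text{for every quadratic }q\text{ of any rank.}$$

*(a) The problem is 3-SAT with $M\ge r^{50}$ clauses. Here $n\le2^{C\sqrt{\log r}}M/r$.*

*(b) The input is a graph on $N$ vertices, partitioned into $\ell$ nonempty classes, where $\ell$ is a multiple of a certain integer $\ell_0(\gamma,r)$. In a YES instance some transversal is a clique. In a NO instance every transversal has more than $\ell^2/20$ non-edges. Here $n\le C\ell(\log N)/r$.*

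The theorem is unconditional. Its consequences use one of two hypotheses, both about randomized algorithms.

- **(H1)** There is no $c>0$ for which 3-SAT with $M$ clauses can be decided in time $2^{O(M^{1-c})}$.
- **(H2)** For some $c_0>0$ and $0<\delta_0<1/2$, no algorithm with running time $N^{c_0\log N}$ distinguishes, with error at most $1/3$, the random graph $G(N,1/2)$ from the same graph with a random planted clique of size $\lceil N^{\delta_0}\rceil$.

The version of (H1) that counts variables is called almost-ETH in [6]. Hypothesis (H2) is the fixed-exponent form of the Strongish Planted Clique Hypothesis [7]. We avoid the Exponential Time Hypothesis, since refutations of it have been announced (see the account in [8]). We know of no algorithm contradicting (H1) or (H2).

**Corollary 1.2 (Cost of improving the exponent).** *Fix $0<\gamma<1/2$.*

*(a) Assume (H1), and fix $0<\eta<1$. No algorithm with running time $2^{\operatorname{poly}(r)}\operatorname{poly}(n)\,\varepsilon^{-r^{1-\eta}}$ has ratio $2^{(1/2-\gamma)r}$ for all large even $r$.*

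*(b) Assume (H2). There is $c>0$ such that, for every sufficiently large fixed even $r$, no algorithm with running time $\operatorname{poly}(n)\,\varepsilon^{-cr}$ has ratio $2^{(1/2-\gamma)r}$. In particular, this ratio is not achievable in time $f(r)\operatorname{poly}(n,1/\varepsilon)$ for any function $f$.*

*Both statements remain true under the stronger promise $\operatorname{OPT}_{=r}(h)\ge\varepsilon$.*

The closest earlier result is Schubr's reduction from Clique to additive optimization of $\operatorname{OPT}_{=r}$ [1]. Its multiplicative gap is $1+\Theta(r^{-2})$, and an example there shows why it does not apply to $\operatorname{OPT}_{\le r}$. Leone, Eisert and Oliviero prove conditional hardness for the stabilizer polytope, with a small additive gap [6].

Without a rank constraint, the algorithmic study begins with Tulsiani and Wolf [3]. Briët and Castro-Silva obtain additive error $\varepsilon$ in time $\operatorname{poly}(n)\varepsilon^{-O(\log(1/\varepsilon))}$ [4]. Arunachalam, Dutt, Grewal and Gupte find correlation $\varepsilon^{O(1)}$ in polynomial time [5].

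Our reduction assigns to each $z\in\mathbb F_2^{r/2}$ a short linear summary of a witness. Such summaries are an established tool in parameterized inapproximability [8, 9, 10, 11]. Here the summary must be affine in $z$ and must be checked on its own, without comparison to a second summary. Sections 3 and 4 show that an affine map passing many such checks must use a single witness on many of them. Section 5 constructs the summaries. Section 6 extends the bound from affine maps to all quadratic phases.

## 2 Fourier spectra and the two elementary algorithms

A *flat* is an affine subspace over $\mathbb F_2$. Logarithms are binary. We use the standard description of a quadratic spectrum; see [1, Lemma 2.1].

**Lemma 2.1.** *If $\rho(q)=t$, then $|\widehat{\chi_q}|$ equals $2^{-t/2}$ on a flat of dimension $t$ and vanishes elsewhere. The direction of this flat is the annihilator of the radical of the polar form.*

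**Proposition 2.2.** *For $r\ge2$, ratio $2^{r/2+1}$ is achievable in time $\operatorname{poly}(n,2^r/\varepsilon)$, and ratio $2$ in time $2^{O(r^2)}\operatorname{poly}(n)\varepsilon^{-O(r)}$. Both outputs have rank at most $r$.*

*Proof.* The Goldreich–Levin algorithm [2] lists $O(2^r/\varepsilon^2)$ frequencies that include every $v$ with $|\widehat h(v)|\ge2^{-r/2}\varepsilon/4$. Let $q$ attain $\operatorname{OPT}_{\le r}(h)$. Since $\|\widehat{\chi_q}\|_1\le2^{r/2}$, some listed coefficient has magnitude at least $2^{-r/2}\varepsilon$. Estimating the listed coefficients gives the first algorithm.

Let $W$ be the span of the listed frequencies in the support of $\widehat{\chi_q}$. At most $r+1$ of them generate $W$. Deleting the Fourier coefficients of $\chi_q$ outside $W$ changes its correlation with $h$ by at most $\varepsilon/4$. As in [1, Proposition 5.1], what remains is the average over $u\in W^\perp$ of the phases $\chi_q(\Pi x+u)$, where $\Pi$ is a projection with kernel $W^\perp$. Each has rank at most $r$ and depends only on the forms in $W$. It therefore suffices to enumerate all quadratics of rank at most $r$ in at most $r+1$ listed forms, and to estimate their correlations by sampling. $\square$

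**Conventions.** From now on $\gamma$ is fixed and $d=r/2$ is large in terms of $\gamma$. Let $\kappa=\kappa(\gamma)\le\gamma^2/500$ be a positive constant small enough for Lemma 3.2. Choose $k$ with $k+1$ a power of two and
$$\kappa d/3\le k\le\kappa d.$$
Put $e=2k+2$. For $z\in\mathbb F_2^d$ we set $z_0=1$.

## 3 Subsets with spanning fibres

We need two results from additive combinatorics. Suppose $A\subseteq\mathbb F_2^n$ has at least $|A|^3/\Lambda$ additive quadruples, where $\Lambda\ge2$. The Balog–Szemerédi–Gowers theorem [14, Section 2.5] gives $A'\subseteq A$ with $|A'|\ge\Lambda^{-O(1)}|A|$ and $|A'+A'|\le\Lambda^{O(1)}|A'|$. The polynomial Freiman–Ruzsa theorem [13] covers a set $A'$ with $|A'+A'|\le K|A'|$ by at most $2K^{12}$ cosets of a subspace of size at most $|A'|$. Together they give a subspace $H$ and a vector $\xi$ with
$$|H|\le|A|,\qquad |A\cap(\xi+H)|\ge\Lambda^{-C_0}|A|,\tag{1}$$
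where $C_0$ is absolute.

For a probability measure $\mu$, write $\widehat\mu(\xi)=\mathbb E_{x\sim\mu}(-1)^{\xi\cdot x}$ and $\operatorname{Spec}_\tau=\{\xi:|\widehat\mu(\xi)|\ge\tau\}$. The iteration of spectra in the next proof follows the approximate-duality argument of [15].

**Lemma 3.1 (Few large coefficients).** *Let $0<\theta<1$. Let $\mu$ be a probability measure on a binary vector space $V$ that gives mass at most $2^{-\theta t}$ to every flat of codimension $t$, for all $t$. Then for $0<\tau\le1$,*
$$|\operatorname{Spec}_\tau|\le(2/\tau)^{O_\theta(1)}|V|^{\theta/4}.$$

*Proof.* Put $J=\lceil4(C_0+1)/\theta^2\rceil$, $\tau_0=\tau$, $\tau_{j+1}=\tau_j^2/2$ and $A_j=\operatorname{Spec}_{\tau_j}$. These sets increase and contain $0$. Hence some $j<J$ has $|A_{j+1}|\le|V|^{1/J}|A_j|$. Write $A=A_j$.

Cauchy–Schwarz in $x\sim\mu$ gives
$$\tau_j^2\le\Big(\mathbb E_{\xi\in A}|\widehat\mu(\xi)|\Big)^2\le\mathbb E_{\xi,\xi'\in A}|\widehat\mu(\xi+\xi')|.$$
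So at least a $\tau_{j+1}$ fraction of the pairs in $A^2$ have their sum in $A_{j+1}$. The number of additive quadruples in $A$ is therefore at least $\tau_{j+1}^2|A|^4/|A_{j+1}|\ge|A|^3/\Lambda$, where $\Lambda=\tau_J^{-2}|V|^{1/J}$.

Take $H$ and $\xi$ from (1), and let $F$ range over the cosets of $H^\perp$. By Parseval's identity,
$$\tau_j^2\Lambda^{-C_0}|A|\le\sum_{\xi'\in\xi+H}\widehat\mu(\xi')^2\le|H|\sum_F\mu(F)^2\le|H|^{1-\theta}\le|A|^{1-\theta}.$$
Thus $|A_0|\le|A|\le\Lambda^{(C_0+1)/\theta}$. Since $\tau_J=2(\tau/2)^{2^J}$, the bound follows. $\square$

Let $V$ be a flat equipped with an affine map $z:V\to\mathbb F_2^d$. Call $X\subseteq V$ *spanning* if there are affine functions $\zeta_1,\dots,\zeta_{2e}$ of $z$ with two properties:

- the map $\zeta:V\to\mathbb F_2^{2e}$ is onto;
- every fibre of $\zeta$ is the affine span of its points in $X$.

**Lemma 3.2 (Spanning core).** *Suppose $\dim V\le5d$, the map $z$ is injective on $X\subseteq V$, and $|X|\ge2^{\gamma d/2}$. Then there is a flat $V'\subseteq V$ such that $X\cap V'$ is spanning in $V'$ and has at least $|X|^{1/2}$ points.*

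*Proof.* Put $\theta=\gamma/20$ and choose $V'$ to maximize $|X\cap V'|/|V'|^\theta$. Comparison with $V$ shows that $X'=X\cap V'$ satisfies
$$|X'|\ge2^{-\gamma d/4}|X|\ge|X|^{1/2}\ge2^{\gamma d/4}.$$
Fix an origin in $V'$. By maximality, the uniform measure $\mu$ on $X'$ satisfies the hypothesis of Lemma 3.1. In particular $|\widehat\mu(\xi)|\le1-2\delta$ for $\xi\ne0$, where $\delta=1-2^{-\theta}$.

Let $\tau=\delta2^{-2e}$ and $A=\operatorname{Spec}_\tau$. If $\kappa$ is small enough, Lemma 3.1 gives
$$2^{2e}|A|^2\le2^{O_\gamma(k)+\gamma d/8}<2^{\gamma d/4}.$$
The linear forms on $V'$ that factor through $z$ form a space of size $|z(V')|\ge|X'|$. We can therefore choose such forms $\zeta_1,\dots,\zeta_{2e}$ successively with
$$\zeta_j\notin A+A+\operatorname{span}(\zeta_1,\dots,\zeta_{j-1}).$$
They are independent, and every coset of their span $\Gamma$ contains at most one element of $A$.

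Let $F$ be a fibre of $\zeta$, and expand its indicator in characters. Since $\Gamma\cap A=\{0\}$, we get $2^{2e}\mu(F)>1-\delta$. For $\xi\notin\Gamma$ we get
$$2^{2e}\Big|\sum_{x\in F}\mu(x)(-1)^{\xi\cdot x}\Big|\le\sum_{\xi'\in\xi+\Gamma}|\widehat\mu(\xi')|\le(1-2\delta)+\delta=1-\delta.$$
Hence no form outside $\Gamma$ is constant on $X'\cap F$. This set therefore spans $F$. $\square$

## 4 Forcing an affine map to use one witness

### 4.1 Generic pencils

A *pencil* is a matrix $P(z)=\sum_{i=0}^dz_iP_i$ with $P_i\in\mathbb F_2^{s\times ks}$. Call it *$R$-generic* if, for any $w\le R$ independent vectors $f_1,\dots,f_w\in\mathbb F_2^{ks}$, the linear relations among the vectors $P_if_l$ form a space of dimension at most $kw$. This is a lossless dimension-expansion property, of the kind studied in [16].

A uniformly random pencil fails to be $R$-generic with probability at most $R\,2^{(d+1)^2R^2-s}$. Indeed, for each $w$ there are at most $2^{ksw}$ choices of the $f_l$, and at most $2^{(d+1)^2R^2}$ choices of $kw+1$ independent relations. The vectors $P_if_l$ are independent and uniform, so the relations all hold with probability $2^{-s(kw+1)}$.

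**Lemma 4.1.** *Let $P$ be $R$-generic. Let $X$ be a finite set with a map $z:X\to\mathbb F_2^d$, and let $F$ be a function on $X$ whose values are binary matrices with $ks$ rows. Regard each row as a vector-valued function on $X$, and suppose that their span $W$ has dimension at most $R$. If every row of $P(z)F$ lies in a space $\mathcal N$ of such functions, then*
$$\dim\Big(\Big(\mathcal N+\sum_{i=0}^dz_iW\Big)\Big/\mathcal N\Big)\le k\dim W.$$

*Proof.* Choose a basis $(w_l)$ of $W$ and write $F=\sum_lf_lw_l$. The column vectors $f_l$ are independent, and $P(z)F=\sum_{i,l}(P_if_l)\,z_iw_l$. Every linear functional $\varphi$ on the displayed quotient gives a relation $\sum_{i,l}\varphi(z_iw_l)P_if_l=0$. Different functionals give different relations. $\square$

Put $s'=d^5$ and $s=d^{15}$. Choose random pencils $Q$ of size $s'\times ks'$ and $P$ of size $s\times ks$. With probability tending to one as $d$ grows, $Q$ is $(5d+1)$-generic and $P$ is $(5d+1)s'$-generic. We assume this in every soundness argument. Completeness does not need it.

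For a spanning set $X\subseteq V$, write $V^0=\{\zeta_1=\dots=\zeta_e=0\}$.

**Lemma 4.2.** *Let $X$ be spanning in $V$, where $\dim V\le5d$. Let $U$ be $V$ or $V^0$.*

*(i) If $\sum_j\zeta_jw_j$ vanishes on $X\cap U$, where the $w_j$ are affine maps, then it vanishes on $U$.*

*(ii) Let $W\ne0$ be a space of affine maps $U\to\mathbb F_2^t$. Let $J$ be a set of $e$ indices $j$ for which $\zeta_j$ is nonconstant on $U$. Then the restriction of $\sum_{j\in J}\zeta_jW$ to $X\cap U$ has dimension greater than $k\dim W$.*

*(iii) If $y:U\to\mathbb F_2^{ks'}$ is affine and $Q(z)y=0$ on $X\cap U$, then $y=0$.*

*Proof.* (i) The function is affine on each fibre of $\zeta$, and $U$ is a union of fibres.

(ii) By (i), we may compute the dimension on $U$. Extend $(\zeta_j)_{j\in J}$ to affine coordinates $x_1,x_2,\dots$ on $U$. Order multilinear monomials by degree and then lexicographically. The leading term of a vector-valued function is the leading monomial of its first nonzero coordinate, together with the index of that coordinate.

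Take a basis of $W$ with distinct leading terms. Suppose $w$ has leading monomial $1$, or $x_l$ with $l\ne j$. Then $x_jw$ has leading monomial $x_j$ or $x_jx_l$ respectively, in the same coordinate. Each basis element thus yields at least $e-1$ leading terms, and each term arises at most twice. The dimension is at least $\frac{e-1}2\dim W>k\dim W$.

(iii) Let $W$ be the span of the coordinates of $y$. If $W\ne0$, then (ii) with $J=\{e+1,\dots,2e\}$ contradicts Lemma 4.1 for $Q$ with $\mathcal N=0$. $\square$

### 4.2 Two consistency equations

Put $b=ks\cdot ks'$. An *affine test* consists of:

- binary vector spaces $\mathcal C$ and $\mathcal B$;
- linear maps $\Sigma_z:\mathcal C\to\mathcal B$ that depend affinely on $z\in\mathbb F_2^d$;
- arbitrary sets $Y_z\subseteq\mathcal B^b$.

A *witness* $a\in\mathcal C^b$ *passes at $z$* if $\Sigma_za\in Y_z$, where $\Sigma_z$ acts on each entry. The test is *complete* if some witness passes everywhere. It is *sound* if every witness passes at fewer than $2^{\gamma d/2}$ points. Its *size* is $b\dim\mathcal B+b\dim\mathcal C/k$.

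Arrange a witness as a $ks\times ks'$ matrix over $\mathcal C$. Its *share* at $z$ is
$$\operatorname{sh}_za=\big(aQ(z)^\top,\ P(z)a,\ \Sigma_za\big)\in\Omega:=\mathcal C^{ks\times s'}\oplus\mathcal C^{s\times ks'}\oplus\mathcal B^{ks\times ks'}.$$
The share is affine in $z$, and $\dim\Omega$ lies between the size and twice the size. Every share $(u,u',u'')$ satisfies
$$P(z)u=u'Q(z)^\top,\qquad u''Q(z)^\top=\Sigma_zu.\tag{2}$$
These equations resemble the row–column checks of verifiable secret sharing [12], but they involve only one share.

**Lemma 4.3 (Rigidity).** *Let $X$ be spanning in $V$, where $\dim V\le5d$. If an affine map $\omega:V\to\Omega$ satisfies (2) on $X$, then there is a witness $a$ with $\omega=\operatorname{sh}_za$ on all of $V$.*

*Proof.* Write $\omega=(u,u',u'')$. Fix one binary coordinate of $\mathcal C$, so that $u$ and $u'$ are binary matrices of affine functions. Consider two subspaces of the affine maps $V\to\mathbb F_2^{s'}$:
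$$H=\{Q(z)y:y\in\mathbb F_2^{ks'}\},\qquad K=\{\text{maps that are constant on }V^0\}.$$

First, $H\cap K=0$. Otherwise $Q(z)y$ is constant on $V^0$ for some $y\ne0$. Apply Lemma 4.1 to $Q$ on $V^0$, with $F=y$ and with $W=\mathcal N$ the constant functions. The functions $\zeta_{e+1},\dots,\zeta_{2e}$ are independent modulo constants, so $e\le k$, which is false.

Choose a complement $W_1\supseteq K$ of $H$. After subtracting $(aQ^\top,Pa)$ from $(u,u')$ for a suitable constant matrix $a$, we may assume that the rows of $u$ span a subspace $W\subseteq W_1$. By (2), every row of $P(z)u$, restricted to $X$, lies in
$$\mathcal N=\{(Q(z)y)|_X:\ y:V\to\mathbb F_2^{ks'}\text{ affine}\}.$$

We claim that $\mathcal N$ meets the restriction of $\sum_{j\le e}\zeta_jW$ to $X$ only in zero. Suppose that $\sum_{j\le e}\zeta_jw_j=Q(z)y$ on $X$, with $w_j\in W$. The left side vanishes on $V^0$, so $y$ vanishes on $V^0$ by Lemma 4.2(iii). Hence $y=\sum_{j\le e}\zeta_jy_j$ for constant vectors $y_j$. Put $h_j=Q(z)y_j\in H$. Lemma 4.2(i) gives
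$$\sum_{j\le e}\zeta_j(w_j+h_j)=0\quad\text{on }V.$$
Restrict to the translate of $V^0$ on which $(\zeta_1,\dots,\zeta_e)$ is the $j$-th unit vector. The affine map $w_j+h_j$ vanishes there, so it lies in $K\subseteq W_1$. Thus $h_j\in H\cap W_1=0$ for every $j$. It follows that $Q(z)y=0$, as claimed.

By the claim and Lemma 4.1 for $P$, the restriction of $\sum_{j\le e}\zeta_jW$ to $X$ has dimension at most $k\dim W$. Lemma 4.2(ii) forces $W=0$. So $u=0$, and Lemma 4.2(iii), applied to the rows of $u'$, gives $u'=0$.

Doing this for every coordinate of $\mathcal C$ yields a witness $a$ with $\omega-\operatorname{sh}_za=(0,0,\tilde u)$. The second equation in (2) now reads $\tilde uQ(z)^\top=0$ on $X$. One more application of Lemma 4.2(iii) gives $\tilde u=0$. $\square$

Define
$$S_z=\{(u,u',u'')\in\Omega:\ (2)\text{ holds and }u''\in Y_z\}.$$

**Proposition 4.4 (Gap for flats).** *If the test is complete, some affine map $\omega:\mathbb F_2^d\to\Omega$ has $\omega(z)\in S_z$ for all $z$. If the test is sound, every flat $V\subseteq\mathbb F_2^d\times\Omega$ of dimension at most $5d$ meets $\{z\}\times S_z$ for fewer than $2^{\gamma d}$ values of $z$.*

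*Proof.* For the first statement take $\omega(z)=\operatorname{sh}_za$. If the second fails, choose one point of $V\cap(\{z\}\times S_z)$ for each $z$ where this is possible. Lemma 3.2 gives a spanning core with at least $2^{\gamma d/2}$ of these points. By Lemma 4.3 they are all shares of one witness. That witness passes at all of them, contrary to soundness. $\square$

## 5 Affine tests for formulas and for graphs

In both constructions, membership in $Y_z$ is decidable in polynomial time.

### 5.1 Formulas

We embed many Boolean products in one matrix product, and compress the matrix product as in Freivalds' test [19]. The embedding is the Ruzsa–Szemerédi construction [18]. It plays the role that multiplication-friendly embeddings play in [20].

Put $\nu=ks'\le d^6$. Behrend's construction [17] gives a set $A$ of integers in $[1,\nu/3]$, with no nontrivial three-term progression, such that $|A|\ge\nu2^{-O(\sqrt{\log\nu})}$. Index the coordinates of $\mathbb F_2^L$ by the pairs $(i,a)$ with $1\le i\le\nu/3$ and $a\in A$. Then $L\ge\nu^22^{-O(\sqrt{\log d})}$. We call the elements of $\mathbb F_2^L$ *words* and write $*$ for their coordinatewise product.

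For a word $x$, let $\phi(x)$ be the $\nu\times\nu$ matrix with $x_{i,a}$ in position $(i,i+a)$ and zeros elsewhere. Define $\phi'(x)$ in the same way using position $(i+a,i+2a)$. Let $\psi$ read the entries of a matrix in the positions $(i,i+2a)$. A term contributing to entry $(i,i+2a)$ of $\phi(x)\phi'(y)$ requires $a'+a''=2a$ with $a',a''\in A$, and hence $a'=a''=a$. Therefore
$$\psi\big(\phi(x)\phi'(y)\big)=x*y.\tag{3}$$

**Lemma 5.1.** *A 3-CNF with $M\ge r^{50}$ clauses has an affine test of size between $d^8$ and $2^{O(\sqrt{\log d})}M/k$. The test is complete if the formula is satisfiable and sound otherwise.*

*Proof.* *Product constraints.* Replace each clause $x\vee y\vee x'$ by
$$(1+x)(1+u)=0,\qquad(1+y)(x'+u)=0,$$
where $u$ is a new variable. Replace repeated variables by copies joined in chains of equalities. We obtain $M'=\Theta(M)$ constraints, each saying that a product of two affine forms is zero. Each constraint involves at most three variables, and each variable occurs in at most three constraints.

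*Placement in an array.* Distribute the constraints among $L$ rows, at most $J=\lceil M'/L\rceil$ to a row. Say that two variables conflict if they occur in a common row. Each variable conflicts with fewer than $9J$ others, so a greedy colouring uses at most $9J$ colours.

Let $B$ be the least multiple of $b$ with $BL\ge9J$. Since $M\ge bL^2$, we have $BL=\Theta(M/L)$. Take an $L\times BL$ array of unknown bits. Represent a variable of colour $i$, when it occurs in row $p$, by the cell $(p,i)$. Join the cells of each variable by a chain of equalities. Each column receives fewer than $L$ equalities.

Cut the array into $B$ square blocks, and let $x_1,\dots,x_{2BL}$ be the rows and columns of these blocks, viewed as words. Assign to $p\in\{1,\dots,L\}$ the constraints in row $p$ and the equalities in the $p$-th column of each block. There are at most $2BL$ of them, and they involve only the $p$-th entries of the words $x_i$.

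*Equations between words.* For $j\le2BL$ and $t\in\{1,2\}$, introduce an unknown word $w_{j,t}$. Its $p$-th entry is to be the $t$-th factor of the $j$-th constraint assigned to $p$, or zero if that constraint is absent. For suitable constant words $c_{j,t}$ and $c_{j,t,i}$, the formula is satisfiable exactly when the $6BL$ equations
$$\mathbf 1*w_{j,t}+\mathbf 1*c_{j,t}+\sum_ic_{j,t,i}*x_i=0,\qquad w_{j,1}*w_{j,2}=0\tag{4}$$
have a solution. Each has the form $\sum y*y'=0$, where every factor is an unknown word or a constant word.

*The test.* A witness consists of the $B$ blocks, the $4BL$ words $w_{j,t}$, and one matrix $g\in\ker\psi$ for each equation. The map $\Sigma_z$ records $Q(z)\phi(y)$ and $\phi'(y)Q(z)^\top$ for every unknown word $y$, and $Q(z)g$ for every $g$. It is a direct sum of $B$ identical maps, and $b$ divides $B$, as the definition requires. The size is $\Theta(BL\nu^2/k)$, which lies in the stated range.

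For each equation put $E=g+\sum\phi(y)\phi'(y')$. The recorded data determine $Q(z)EQ(z)^\top$. The test accepts when all these matrices vanish. By (3), a solution of (4) extends to a witness with every $E=0$. This proves completeness.

If the formula is unsatisfiable, then (3) shows that every witness has some $E\ne0$. Suppose that $Q(z)EQ(z)^\top=0$ at $2^{\gamma d/2}$ or more points, and pass to a spanning core by Lemma 3.2. The columns of $EQ(z)^\top$ are affine, so they vanish on the core by Lemma 4.2(iii). Applying the same lemma to the rows of $E$ gives $E=0$, a contradiction. $\square$

### 5.2 Graphs

The next test selects entries of a table by means of a covering code, a device familiar from private information retrieval [21]. Put $\ell_0=b\,2^{k(d+2)}$.

**Lemma 5.2.** *An instance of the problem in Theorem 1.1(b) has an affine test of size between $d^8$ and $O(\ell(\log N)/k)$. The test is complete for YES instances and sound for NO instances.*

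*Proof.* Index the classes by triples $(\lambda,j,p)$. Here $\lambda$ ranges over all affine maps $\mathbb F_2^d\to\mathbb F_2^k$, the index $j$ takes $b\ell/\ell_0$ values, and $p\in\mathbb F_2^k$. A witness gives a $\lceil\log N\rceil$-bit name for each class. For each pair $(\lambda,j)$, these names form a table $f:\mathbb F_2^k\to\mathbb F_2^{\lceil\log N\rceil}$.

The Hamming code partitions $\mathbb F_2^k$ into $2^k/(k+1)$ balls of radius one. Each ball $D$ is an affine basis, so a unique affine map $f_D$ agrees with $f$ on $D$. Let $\Sigma_z$ record $f_D(\lambda(z))$ for every table and every ball. This is linear in the witness, affine in $z$, and identical for all $j$. The size is $\Theta(\ell(\log N)/k)$.

Say that the class $(\lambda,j,p)$ is *selected at $z$* if $\lambda(z)=p$. Its name is then among the recorded values. The test accepts when the selected names denote vertices of their respective classes and these vertices are pairwise adjacent. A transversal clique passes everywhere.

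Suppose that a witness passes on a set $Z$ with $|Z|\ge2^{\gamma d/2}\ge10\cdot4^k$. Choose two classes independently and uniformly. The events that both are selected at $z$, for $z\in Z$, are pairwise independent, and each has probability $4^{-k}$. By Chebyshev's inequality, the probability that none occurs is at most $4^k/|Z|\le1/10$. Replacing invalid names arbitrarily, we obtain a transversal with at most $\ell^2/20$ non-edges. So the instance is not a NO instance. $\square$

## 6 From flats to quadratic phases

Proposition 4.4 leaves two difficulties. A Fourier support can contain many points of a single set $S_z$, and it can have dimension far above $5d$. A random quadratic lift controls supports of small and moderate dimension. A random sign controls the rest.

Fix an affine test of size at least $d^8$. Let $\mathcal P$ be the space of multilinear polynomials of degree at most six in $Z_1,\dots,Z_d$, so $\dim\mathcal P\le d^6$. Identify $\Omega\oplus\mathcal P$ with $\mathbb F_2^m$, where $m\ge d^8$, and put $m'=\lceil m/k\rceil$. Choose independently a uniformly random map $G:\mathbb F_2^m\to\mathbb F_2^{m'}$ of degree at most two and a uniformly random polynomial $T:\Omega\to\mathbb F_2$ of degree at most six.

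For $\xi\in\mathbb F_2^m$ and $w\in\mathbb F_2^{m'}$, put
$$g_z(\xi,w)=\sum_{y=(\omega,\sigma)\in S_z\times\mathcal P}(-1)^{T(\omega)+\sigma(z)+\xi\cdot y+w\cdot G(y)}.$$
The reduction outputs
$$h(z,\xi,w_0,\dots,w_d)=\begin{cases}2^{-m}g_z(\xi,w_0)&\text{if }w_i=z_iw_0\text{ for all }i,\\0&\text{otherwise.}\end{cases}\tag{5}$$
This function is 1-bounded and has $n=d+m+(d+1)m'=O_\gamma(m)$ variables. Put $\alpha=2^{m'-n}$.

For a quadratic $q$ and a fixed $z$, the function $q_z(\xi,w)=q(z,\xi,w,z_1w,\dots,z_dw)$ is quadratic in $(\xi,w)$. Directly from (5),
$$\langle h,\chi_q\rangle=\alpha\sum_z\langle g_z,\chi_{q_z}\rangle.\tag{6}$$

**Lemma 6.1 (Phase-compatible witness).** *If the test is complete, then $\operatorname{OPT}_{=r}(h)\ge2^{r/2}\alpha$.*

*Proof.* Take the affine map $\omega(z)\in S_z$ from Proposition 4.4, and put
$$\sigma_z(Z)=T(\omega(Z))+\sum_{j=1}^d(1+z_j)Z_j\in\mathcal P.$$
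Then $\sigma_z(z)=T(\omega(z))$. The map $y(z)=(\omega(z),\sigma_z)$ is affine and injective, so $y(z)=\sum_{j=0}^dz_jy_j$ with $y_1,\dots,y_d$ independent. Expand $G(y(z))=\sum_{i,j=0}^dz_iz_jG_{ij}$ and define
$$q=\sum_{j=0}^dz_j\Big(\xi\cdot y_j+\sum_{i=0}^dw_i\cdot G_{ij}\Big).$$
The forms in parentheses for $j\ge1$ are independent and do not involve $z$. Hence $\rho(q)=2d=r$. Also $q_z=\xi\cdot y(z)+w\cdot G(y(z))$, so each of the $2^d$ summands in (6) equals one. $\square$

We use the following bound of Keevash and Sudakov [22]; see also [23], where it is applied to the bias of random polynomials. If $X\subseteq\mathbb F_2^m$ has at least $2^j$ points, then the restrictions to $X$ of the polynomials of degree at most $D$ span a space of dimension at least
$$\sum_{i\le D}\binom ji.\tag{7}$$
This is at least $j^2/2$ for $D=2$, and at least $j^3/6$ for $D=3$.

**Lemma 6.2 (One summand).** *With probability tending to one as $d$ grows, every $z$ and every quadratic $p$ on $\mathbb F_2^{m+m'}$ satisfy*
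$$|\langle g_z,\chi_p\rangle|\le\begin{cases}2^{\gamma d/2-\rho(p)/2}&\text{if }\rho(p)\le4d,\\2^{-d}&\text{if }\rho(p)>4d.\end{cases}$$

*Proof.* Let $t=\rho(p)$, let $V$ be the Fourier support of $\chi_p$, and put
$$X=\{y\in S_z\times\mathcal P:(y,G(y))\in V\}.$$
By Lemma 2.1,
$$\langle g_z,\chi_p\rangle=2^{-t/2}F,\qquad F=\sum_{(\omega,\sigma)\in X}\pm(-1)^{T(\omega)}.$$
Neither $X$ nor the signs $\pm$ depend on $T$. Put $t_0=\lfloor m'/2\rfloor\ge4d$.

*Ranks $t\le t_0$.* Since $m+m'\le2km'$, there are at most $2^{2km'(t+1)}$ flats of dimension $t$. In one of them choose $H=8k(t+1)$ points $(y_i,v_i)$ such that the evaluations of quadratics at the $y_i$ are linearly independent. There are at most $2^{tH}$ choices. For each, the probability that $G(y_i)=v_i$ for all $i$ is $2^{-m'H}$. The total probability is at most $2^{-2km'(t+1)}$, and its sum over $t$ tends to zero.

Fix $G$ for which no such configuration lies on its graph. The quadratics restricted to $X$ then span fewer than $8k(t+1)$ dimensions, so (7) gives
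$$|X|\le2^{5\sqrt{k(t+1)}}.\tag{8}$$
The same bound holds for the part of the graph of $G$ in any flat of dimension $t\le t_0$. Because $k\le\gamma^2d/500$, the exponent in (8) is at most $\gamma d/2$ for $t\le4d$, and at most $t/4$ for $t\ge4d$. Thus $|F|\le|X|$ proves the lemma in this range.

*Ranks $t>t_0$.* Partitioning $V$ into flats of dimension $t_0$ gives $|X|\le2^{t-3t_0/4}$. Put $u=4m^2$. The moment $\mathbb E_TF^{2u}$ is at most the number of tuples in $X^{2u}$ on which every polynomial of degree at most six in $\omega$ sums to zero.

On such a tuple the cubic polynomials form a self-orthogonal code, which has dimension at most $u$. So there are $u$ positions whose cubic evaluation functionals span those of all the positions. We can choose these positions and their entries in at most $4^u|X|^u$ ways. By (7), each remaining position has at most $2^{1+2u^{1/3}}$ choices of $\omega$. It has at most $2^{d^6}$ choices of $\sigma$. Hence
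$$\mathbb E_TF^{2u}\le\big(2^{3+2u^{1/3}+d^6}|X|\big)^u.$$
By Markov's inequality, except with probability $2^{-u}$,
$$2^{-t}F^2\le2^{4+2u^{1/3}+d^6-3t_0/4}\le2^{-2d}.$$
The last step uses $d^6\le m^{3/4}$ and $t_0\ge m^{7/8}/2-1$. There are at most $2^{3m^2}$ pairs $(z,p)$, so a union bound completes the proof. $\square$

The Fourier support of $\chi_{q_z}$ moves with $z$, so Proposition 4.4 does not apply to it directly. The next proof averages over the moving directions. Each such direction adds two to the polar rank, which exactly compensates for the averaging.

**Lemma 6.3 (All ranks).** *Suppose that the test is sound and that the conclusion of Lemma 6.2 holds. Then $|\langle h,\chi_q\rangle|\le2^{\gamma r}\alpha$ for every quadratic $q$.*

*Proof.* Separating the terms that involve $\xi$, write
$$q_z(\xi,w)=p(\xi)+\xi\cdot y_w(z)+p'_z(w).$$
Here $p$ does not depend on $z$. The vector $y_w(z)$ is affine in $z$ for fixed $w$, and affine in $w$ for fixed $z$. Let $V_p$ be the Fourier support of $\chi_p$, and let $D$ be its direction. Let $j_z$ be the rank of the linear part of the map $w\mapsto y_w(z)\bmod D$.

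We first show that
$$\rho(q_z)\ge\rho(p)+2j_z.\tag{9}$$
Split the $\xi$-space into the radical $D^\perp$ of the polar form of $p$ and a nondegenerate complement. In the polar matrix of $q_z$, use the nondegenerate block to clear its rows and columns. This accounts for rank $\rho(p)$. The block that remains, on the radical and the $w$-space, has the form
$$\begin{pmatrix}0&A\\A^\top&*\end{pmatrix},\qquad\operatorname{rank}A=j_z.$$
Its rank is at least $2j_z$, which proves (9).

Call $(z,w)$ *active* if $V_p+y_w(z)$ meets $S_z\times\mathcal P$. For fixed $w$,
$$\mathbb E_\xi\,g_z(\xi,w)\chi_{q_z}(\xi,w)=\sum_{y\in S_z\times\mathcal P}\pm\widehat{\chi_p}\big(y+y_w(z)\big),$$
which vanishes unless $(z,w)$ is active. For fixed $z$, activity depends only on $y_w(z)\bmod D$. So if $\langle g_z,\chi_{q_z}\rangle\ne0$, then $(z,w)$ is active for at least a $2^{-j_z}$ fraction of all $w$. When $\rho(q_z)\le4d$, Lemma 6.2 and (9) therefore give
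$$|\langle g_z,\chi_{q_z}\rangle|\le2^{\gamma d/2}\Pr_w[(z,w)\text{ is active}].\tag{10}$$

If some $z$ has $\rho(q_z)\le4d$, then $\rho(p)\le4d$ by (9). For fixed $w$, the set $\{(z,y):y\in V_p+y_w(z)\}$ is then a flat of dimension at most $5d$. Apply Proposition 4.4 to its projection to $\mathbb F_2^d\times\Omega$. It shows that $(z,w)$ is active for fewer than $2^{\gamma d}$ values of $z$.

Summing (10), the terms with $\rho(q_z)\le4d$ contribute at most $2^{3\gamma d/2}$ to the sum in (6). The other terms contribute at most $2^d\cdot2^{-d}=1$. The total is at most $2^{2\gamma d}=2^{\gamma r}$. $\square$

*Proof of Theorem 1.1.* Apply (5) to the test from Lemma 5.1 or Lemma 5.2. The number of variables is $O_\gamma(1)$ times the size of the test, and $k=\Theta_\gamma(r)$. This gives the bounds on $n$. Direct summation computes the table in the stated time. Lemmas 6.1 and 6.3 give the two conclusions. For large $d$, the choices of $P,Q,G,T$ are all good with probability at least $0.99$. $\square$

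*Proof of Corollary 1.2.* Use Theorem 1.1 with $\gamma/2$ in place of $\gamma$. Run the supposed algorithm a constant number of times with $\varepsilon=2^{r/2}\alpha\ge2^{-n}$, stopping each run at its time bound. Compute the correlation of each output exactly. On a YES instance, some output reaches $2^{\gamma r}\alpha$ with probability at least $0.99$. On a NO instance, with the same probability, no quadratic exceeds $2^{\gamma r/2}\alpha$. This decides the source problem.

(a) Choose a constant $A\ge50$ such that the factor $2^{\operatorname{poly}(r)}$ is $2^{O(r^{A-1})}$. Let $r$ be the largest even integer at most $M^{1/A}$. Then $nr^{1-\eta}\le Mr^{-\eta+o(1)}$, so the total time is
$$2^{O(r^{A-1}+nr^{1-\eta})}=2^{M^{1-\Omega(1)}}.$$
This contradicts (H1).

(b) Fix $r$. Split the vertices into $\ell$ nearly equal classes, where $\ell$ is the least multiple of $\ell_0$ that is at least $20\log N$. A planted clique meets every class with probability $1-o(1)$. In $G(N,1/2)$, a given transversal has at most $\ell^2/20$ non-edges with probability at most $\exp(-\binom\ell2/8)$, by Hoeffding's inequality. A union bound over at most $N^\ell$ transversals shows that the random graph is a NO instance with probability $1-o(1)$.

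For large $N$ we have $n\le21C(\log N)^2/r$. The total time is therefore $N^{O(C(c+1/r))\log N}$. For small $c$ and large $r$, this contradicts (H2). $\square$

## 7 Scope and remaining questions

In the reduction $\varepsilon$ is exponentially small in $n$. This is only a normalization. Adding dummy variables until $\varepsilon\ge1/n$ preserves the rank-$r$ witness. It also preserves the NO bound, by averaging over the values of the new variables.

The exponent $1/2$ in Theorem 1.1 cannot be increased, since some character always has correlation at least $2^{-r/2}\operatorname{OPT}_{\le r}(h)$. We have not determined the lower-order terms. For example, Corollary 1.2 does not exclude a fixed-parameter algorithm with ratio $2^{r/2}/r$.

Our hypotheses are quantitative, while Schubr's additive lower bound needs only that Clique has no fixed-parameter algorithm. Whether that assumption alone makes the exponent $1/2$ optimal remains open.
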